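# Robust optimal control of non-convex rate-independent systems and Drucker's postulate – The finite dimensional case with a smooth yield surface

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal control of a finite dimensional rate-independent system with a smooth yield surface and a smooth, non-convex energy that is linear in the load. We ask which optimal value can be reached if the system has a small viscosity $\varepsilon$ and the load is applied with an error of size $\rho\to0$. If $\varepsilon\log\rho\to-\infty$, the worst-case optimal values converge to the minimum over all parametrized balanced viscosity (BV) solutions. If $\varepsilon\log\rho\to0$, no control does asymptotically better than the minimum over those BV solutions that obey Drucker's postulate $\langle\dot\ell,\dot z\rangle\ge0$, and this minimum can be strictly larger. The bound is attained if, in addition, $\sqrt\varepsilon\log\rho\to-\infty$. For generic time-dependent perturbations of the energy, and for the energy itself if one minimizer is nondegenerate, it is approached with loads and tolerances that do not depend on $\varepsilon$. We also show that Drucker stable solutions exist for every load and are exactly the limits of unique solutions of perturbed systems. An example shows that the selection of these solutions fails if the yield surface has corners.

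## 1 Introduction

This paper deals with the control of the rate-independent system

$$0\in\partial\mathcal R(\dot z(t))+\nabla\mathcal E(z(t))-\ell(t),\quad z(0)=z_0,\tag{RIS}$$

in $\mathbb R^n$ by means of the load $\ell\in H^1(0,T;\mathbb R^n)$. The dissipation potential $\mathcal R$ is positively 1-homogeneous and the energy $\mathcal E$ need not be convex. Solutions may therefore jump, and they need not be unique. Parametrized BV solutions $(S,\hat t,\hat z)$ resolve the jumps in an artificial time $s\in[0,S]$. They were introduced in [EM06, MRS09, MRS12] to describe the limits of

$$0\in\partial\mathcal R(\dot z(t))+\varepsilon\dot z(t)+\nabla\mathcal E(z(t))-\ell(t),\quad z(0)=z_0.\tag{RIS$_\varepsilon$}$$

Knees, Meyer and Sievers [KMS21] minimize

$$j(\hat z(S))+\frac\beta2\|\ell\|_{H^1}^2\tag{1.1}$$

over all loads and all associated BV solutions with locally stable initial and final state. Let $V$ be the minimal value. They prove that the viscous control problems converge to this problem, provided that one optimal state is Lipschitz continuous in the physical time.

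Minimizing over all solutions presumes that the system takes the branch which the controller prefers. The viscous problem seems to avoid this presumption, since (RIS$_\varepsilon$) has a unique solution. However, it may only replace the choice of a branch by an extreme demand on the accuracy of the load. To decide what can actually be achieved, we minimize the worst-case objective

$$\sup_{\|u\|_{H^1}\le\rho}j\big(z_\varepsilon[\ell+u](T)\big)+\frac\beta2\|\ell\|^2_{H^1},\tag{1.2}$$

subject to the initial and end time constraints of [KMS21]. Here $z_\varepsilon[\ell]$ solves (RIS$_\varepsilon$). The answer involves the inequality

$$\langle(\ell\circ\hat t)',\hat z'\rangle\ge0,\tag{1.3}$$

which is Drucker's stability postulate [Dru59] for (RIS). It permits jumps, but forbids slow motion along a softening branch. Let $V_D$ be the minimum of (1.1) under the additional constraint (1.3).

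We assume that $\mathcal E$ and the yield surface, i.e., the boundary of $\partial\mathcal R(0)$, are smooth. This covers $\mathcal R=\|\cdot\|$, but not the $\ell^1$-norm for $n\ge2$. For tolerances $\rho=\rho_\varepsilon\to0$, Theorem 6.3 states the following:

1. If $\varepsilon\log\rho_\varepsilon\to-\infty$, the minimal values of (1.2) converge to $V$.
2. If $\varepsilon\log\rho_\varepsilon\to0$, their lower limit is at least $V_D$. This includes $\rho_\varepsilon=\varepsilon^N$ for every $N>0$.
3. If moreover $\sqrt\varepsilon\log\rho_\varepsilon\to-\infty$, they converge to $V_D$. This extra condition can be dropped if one minimizer is nondegenerate, and also after a generic time-dependent perturbation of the energy.

Apart from the nondegenerate case in item 3, nothing is assumed about the number or the type of the jumps. Example 4.2 satisfies all hypotheses of [KMS21] and has $V=\frac12$ and $V_D=1$. In such a situation the viscous optimal controls are spoiled by errors of size $e^{-c/\varepsilon}$, and no other controls avoid this.

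Behind these results is a characterization of (1.3), see Theorem 5.7. A BV solution satisfies (1.3) if and only if it can be produced with subexponential accuracy of the load. This in turn holds if and only if it is a limit of *unique* solutions of systems with slightly perturbed loads and energies. Consequently, these solutions belong to every selection of BV solutions that always exists and is closed under such perturbations, and they form such a selection themselves (Corollary 5.8).

We now relate this to earlier work. Existence of optimal BV solutions is shown in [KT18, KMS21], and reverse approximation of energetic solutions is studied in [MR09]. In both settings the optimizer selects the solution. It was pointed out in [MRS09] that BV solutions are upper semicontinuous with respect to the data, whereas the viscous limits for fixed data are not. For discontinuous loads, see [AM23]. That softening is unstable under load control is classical in mechanics [Hil58, Dru59], and the sign of a hardening modulus separates slow from fast motion in the analysis of Cam-Clay plasticity in [DS10]. Viscous solutions that follow a softening branch are canards. Their exponential sensitivity, their destruction by noise and their stabilization by feedback are well known near generic singularities [BCDD81, BGK12, DM08]. In our problem the optimizer may adapt an arbitrary $H^1$-load to $\varepsilon$ and may seek out degenerate points, so no normal form is available. We also need the converse statement that (1.3) is the only obstruction. Both of our reverse approximations adapt the quadratic penalization of [KMS21], which we apply only in the direction of motion.

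**Plan of the paper** Section 2 collects the assumptions. Section 3 introduces Drucker stable solutions and shows that they are selected by imperfect loads. The limit problems are discussed in Section 4. Section 5 contains the reverse approximation results, and Section 6 the main theorem. Two appendices provide a local uniqueness result and the counterexample for corners.

## 2 Notation and standing assumptions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $a^\pm=\max\{\pm a,0\}$, and $|M|$ for the Lebesgue measure of $M$. The space $H^1:=H^1(0,T;\mathbb R^n)$ carries the norm $\|\ell\|_{H^1}^2=\int_0^T\|\ell\|^2+\|\dot\ell\|^2\,\mathrm dt$. The symbol $\nabla$ never includes the time variable, and $C$ is a generic constant. The following hypotheses hold everywhere except in Appendix B.

**Energy** Let $\mathcal E\in C^\infty(\mathbb R^n)$ with $\mathcal E(z)\ge c\|z\|^2-C$ for some $c>0$. In order to discuss perturbations, we consider the energies

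$$\mathcal E(z)+\Phi(t,z)-\langle\ell(t),z\rangle,\qquad\Phi\in\mathcal P:=H^1(0,T;H^m(\mathbb R^n)),$$

with a fixed integer $m>n/2+3$. The system (RIS) corresponds to $\Phi=0$. We call $\Phi$ *smooth* if it is the restriction of a function in $C_c^\infty(\mathbb R^{1+n})$. Such functions are dense in $\mathcal P$. The driving force and the stiffness are

$$W(t,z):=\ell(t)-\nabla\mathcal E(z)-\nabla\Phi(t,z),\qquad A(t,z):=\nabla^2\mathcal E(z)+\nabla^2\Phi(t,z).$$

Both $\partial_tW$ and its $z$-derivative are bounded by $\omega(t):=\|\dot\ell(t)\|+C\|\partial_t\Phi(t)\|_{H^m}\in L^2(0,T)$.

**Dissipation** The potential $\mathcal R:\mathbb R^n\to[0,\infty]$ is proper, convex, lower semicontinuous and positively 1-homogeneous, with $\mathcal R\ge c_{\mathcal R}\|\cdot\|$ for some $c_{\mathcal R}>0$. The set $K:=\partial\mathcal R(0)\neq\mathbb R^n$ may be unbounded, and *its boundary is of class $C^\infty$*.

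We fix $g\in C^\infty(\mathbb R^n)$ that is negative in $\operatorname{int}K$ and equals the signed distance to $\partial K$ in a neighborhood of $\mathbb R^n\setminus\operatorname{int}K$. Set $\nu:=\nabla g$. Then $g^+=\operatorname{dist}(\cdot,K)$ and

$$\|\nu(w)\|=1,\qquad\langle w,\nu(w)\rangle\ge c_{\mathcal R}\qquad\text{if }g(w)\ge0.\tag{2.1}$$

For every bounded set there are $0<d\le d_0$ such that, for $w$ in this set and $|r|\le d$,

$$\begin{aligned}&g(w+r\nu(w))=g(w)+r,\quad\nu(w+r\nu(w))=\nu(w)&&\text{if }g(w)\ge-2d_0,\\&g(w+r\nu(w))\le-d_0&&\text{otherwise.}\end{aligned}\tag{2.2}$$

The *hardening modulus* is $h(t,z,w):=\langle A(t,z)\nu(w),\nu(w)\rangle$.

**Initial state and end time** We fix $z_0\in\mathbb R^n$ and $T>0$. The data $(\ell,\Phi)$ are *admissible* if $W(0,z_0)\in K$.

**Data in the optimization problem** We have $\beta>0$, and $j:\mathbb R^n\to\mathbb R$ is continuous and bounded from below.

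## 3 Analysis of the state system

### 3.1 Parametrized BV solutions and Drucker's postulate

By convex duality, the viscous system is the ordinary differential equation

$$\varepsilon\dot z=g(W(t,z))^+\,\nu(W(t,z)),\qquad z(0)=z_0.\tag{3.1}$$

Its right-hand side is locally Lipschitz in $z$. The energy estimate in Lemma 3.4 below shows that the solution $z_\varepsilon[\ell]$ is global. We denote by $x_\varepsilon[\ell]=(S,\hat t,\hat z)$ its graph, parametrized such that $\hat t'+\|\hat z'\|=1$. For any such triple we abbreviate

$$\hat\ell=\ell\circ\hat t,\quad\hat w=W(\hat t,\hat z),\quad\gamma=g(\hat w),\quad\hat h=h(\hat t,\hat z,\hat w),\quad\lambda=\|\hat z'\|.$$

Curves are extended by constants beyond their end points. Convergence of triples means convergence of $S$ and uniform convergence of $(\hat t,\hat z)$.

**Definition 3.1.** *A triple $x=(S,\hat t,\hat z)$ with Lipschitz continuous $\hat t$ and $\hat z$ is a parametrized BV solution if $\hat t(0)=0$, $\hat t(S)=T$, $\hat z(0)=z_0$ and, almost everywhere in $(0,S)$,*

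$$\hat t'\ge0,\quad\hat t'+\lambda=1,\quad\hat z'=\lambda\nu(\hat w),\quad\hat t'\gamma^+=0,\quad\lambda\gamma^-=0.\tag{3.2}$$

*The set of these solutions is $\mathcal B(\ell,\Phi)$. The subset with $\gamma(0)\le0$ and $\gamma(S)\le0$ is $\mathcal L(\ell,\Phi)$.*

For $\Phi=0$ this is [KMS21, Definition 3.6] up to the normalization. Indeed, by the chain rule, the energy identity required there means $\langle\hat w,\hat z'\rangle=\mathcal R(\hat z')+\lambda\operatorname{dist}(\hat w,K)$. Splitting $\hat w$ into its projection onto $K$ and the remainder shows that, for $\lambda>0$, this holds if and only if $\gamma\ge0$ and $\hat z'=\lambda\nu(\hat w)$. The normalization in [KMS21] is $\hat t'+\lambda\langle\hat w,\nu(\hat w)\rangle=1$. By (2.1), it differs from ours by a bi-Lipschitz change of parameter.

Let $G:=\{\gamma>0\}$, and let $\Sigma$ be the support of the measure $\lambda\,\mathrm ds$. The components of $G$ are the *viscous jumps*. We have $\lambda=1$ a.e. on $G$ and $G\subset\Sigma\subset\{\gamma\ge0\}$. Put $p:=\partial_tW(\hat t,\hat z)\hat t'$, with $p=0$ where $\hat t'=0$. The chain rule gives

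$$\gamma'=\langle\nu(\hat w),p\rangle-\hat h\lambda.\tag{3.3}$$

Since $\gamma'=0$ a.e. on $\{\gamma=0\}$, we obtain

$$\langle p,\hat z'\rangle=\hat h\lambda^2\ \text{ a.e. on }\{\gamma\le0\},\qquad p=0,\ \ \gamma'=-\hat h\ \text{ a.e. on }G.\tag{3.4}$$

**Definition 3.2 (Drucker stability).** *A parametrized BV solution is Drucker stable if $\langle p,\hat z'\rangle\ge0$ almost everywhere. The Drucker stable elements of $\mathcal L(\ell,\Phi)$ form the set $\mathcal D(\ell,\Phi)$.*

For $\Phi=0$ we have $p=\hat\ell'$, so this is (1.3).

**Lemma 3.3.** *A parametrized BV solution is Drucker stable if and only if*

$$(\gamma^+)'=-\hat h\lambda\quad\text{a.e. on }\{\hat h<0\}.\tag{3.5}$$

*In this case, every $s\in\Sigma\setminus G$ with $\hat h(s)<0$ is the left end point of a viscous jump.*

*Proof.* By (3.4), both conditions say that $\lambda=0$ a.e. on $\{\gamma\le0,\ \hat h<0\}$. Near a point $s$ as in the statement, (3.5) gives $\gamma^+(s_2)-\gamma^+(s_1)=\int_{s_1}^{s_2}|\hat h|\lambda$. As $\gamma^+(s)=0$, the function $\lambda$ vanishes on a left neighborhood of $s$. Because $s\in\Sigma$, it follows that $s<S$ and that $\gamma>0$ on a right neighborhood. □

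**Lemma 3.4.** *Let $\ell_k\rightharpoonup\ell$ in $H^1$ and $\Phi_k\to\Phi$ in $\mathcal P$. Let $x_k$ be parametrized BV solutions for the data $(\ell_k,\Phi_k)$, or parametrized viscous solutions for these data with $\varepsilon_k\to0$. Then a subsequence converges, and every limit belongs to $\mathcal B(\ell,\Phi)$. Limits of Drucker stable BV solutions are Drucker stable.*

*Proof.* In both cases $\hat z_k'=\lambda_k\nu(\hat w_k)$ and $\lambda_k\gamma_k^-=0$. Let $e_k$ be the energy along $x_k$, shifted by a constant independent of $k$ such that $e_k\ge1+\|\hat z_k\|$. By (2.1),

$$e_k'+c_{\mathcal R}\lambda_k\le C\omega_k(\hat t_k)\hat t_k'\,e_k.$$

Gronwall's lemma bounds $\hat z_k$ and $S_k=T+\int\lambda_k$. Along a subsequence, $S_k\to S$, the functions $\hat t_k,\hat z_k,\hat w_k,\hat h_k$ converge uniformly, and $\hat t_k',\lambda_k$ converge weakly-$*$. The product $\hat t_k'\gamma_k^+$ equals $0$ or $\varepsilon_k\lambda_k$. Hence all relations in (3.2) pass to the limit, with the weak-$*$ limit of $\lambda_k$ in place of $\lambda$. By (2.1), this limit equals $\|\hat z'\|$. Finally, the integrated form of (3.5) passes to the limit on every compact interval in $\{\hat h<0\}\cap(0,S)$. □

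### 3.2 Vanishing viscosity with imperfect loads

In this subsection $\Phi\in\mathcal P$ is fixed. We first show that two neighboring viscous solutions cannot both move through a softening region for long. For $0<a<a'<T$, let $\psi_{a,a'}$ be the continuous function that equals $0$ on $[0,a]$, equals $1$ on $[a',T]$ and is affine in between.

**Lemma 3.5.** *Let $y^*=(t^*,z^*,w^*)$ satisfy $g(w^*)=0$ and $h^*:=h(y^*)<0$, and set $\nu^*:=\nu(w^*)$. There are $c>0$ and an open ball $B$ centered at $y^*$, on which $h\le h^*/2$, with the following property. Let $0<a<a'<b\le T$ and $\alpha>0$. Let*

$$z_1=z_\varepsilon[\ell],\qquad z_2=z_\varepsilon[\ell+\alpha\psi_{a,a'}\nu^*]$$

*have the driving forces $w_1,w_2$, and suppose that $(t,z_i(t),w_i(t))\in B$ on $[a,b]$ for $i=1,2$. Then*

$$\alpha\le\exp\Big(-\frac c\varepsilon\,\big|\{t\in[a',b]:g(w_1(t))>0\}\big|\Big).$$

*Proof.* Here $o(1)$ denotes terms that tend to zero with the radius of $B$, uniformly in all other quantities. On $[a,b]$, put $\psi=\psi_{a,a'}$ and

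$$\xi=z_2-z_1,\quad D=g(w_2)-g(w_1),\quad\mu=\frac{g(w_2)^+-g(w_1)^+}\varepsilon,\quad P(t)=\alpha\psi(t)+\int_a^t|\mu|.$$

Then $\xi(a)=0$ and

$$\dot\xi=\mu\,\nu(w_2)+\|\dot z_1\|\big(\nu(w_2)-\nu(w_1)\big),\qquad w_2-w_1=\alpha\psi\nu^*-\big(A(t^*,z^*)+o(1)\big)\xi.$$

The direction of $\dot z_1$ is $\nu^*+o(1)$. Hence $\int_a^b\|\dot z_1\|\le2\langle z_1(b)-z_1(a),\nu^*\rangle=o(1)$. Since $P$ is nondecreasing, Gronwall's lemma gives $\|\xi\|\le CP$, and then $\xi=\nu^*\int_a^t\mu+o(1)P$. With $c:=\frac12\min\{1,|h^*|\}$ and $B$ small enough, we get

$$D=\alpha\psi+|h^*|\int_a^t\mu+o(1)P\ \ge\ cP-2|h^*|\int_a^t\mu^-.$$

Thus $\varepsilon\mu^-\le D^-\le2|h^*|\int_a^t\mu^-$, which forces $\mu^-=0$. Therefore $D\ge cP$, and $\dot P\ge D/\varepsilon\ge cP/\varepsilon$ wherever $g(w_1)>0$. The claim follows from $P(a')\ge\alpha$ and $cP(b)\le D(b)\le c$, where the last inequality holds for small $B$. □

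**Theorem 3.6 (Selection by imperfections).** *Let $\ell_k\rightharpoonup\ell$ in $H^1$, and let $\varepsilon_k,\rho_k>0$ tend to zero with $\varepsilon_k\log\rho_k\to0$. Then there are $u_k$ with $\|u_k\|_{H^1}\le\rho_k$ such that every accumulation point of $x_{\varepsilon_k}[\ell_k+u_k]$ is a Drucker stable element of $\mathcal B(\ell,\Phi)$.*

*Proof.* *(i) Choice of $u_k$.* Cover the set $\{(t,z,w):g(w)=0,\ h(t,z,w)<0\}$ by countably many balls from Lemma 3.5. Enumerate by $i\in\mathbb N$ all tuples $(B,a,a',b,\kappa)$ consisting of one of these balls and rational numbers $0<a<a'<b<T$ and $\kappa>0$. Let $\phi_i=\psi_{a,a'}\nu^*$ be the associated function. We call a load *$i$-critical* if its viscous solution stays in $B$ on $[a,b]$ and satisfies $g(w)>0$ on a subset of $[a',b]$ of measure larger than $\kappa$.

For $N\in\mathbb N$ consider the perturbations

$$u=\frac{\rho_k}N\sum_{i=1}^N\vartheta_i\frac{\phi_i}{\|\phi_i\|_{H^1}},\qquad\vartheta\in[0,1]^N.$$

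The set of $\vartheta$ for which $\ell_k+u$ is $i$-critical is relatively open. By Lemma 3.5, its sections in the direction $\vartheta_i$ have diameter at most $N\|\phi_i\|_{H^1}\rho_k^{-1}e^{-c_i\kappa_i/\varepsilon_k}$. This tends to zero as $k\to\infty$. By Fubini's theorem, the union of these sets over $i\le N$ has measure less than one for large $k$. We can thus choose $N_k\to\infty$ and $u_k$ such that $\ell_k+u_k$ is not $i$-critical for any $i\le N_k$.

*(ii) The limit.* Let $x$ be the limit of a subsequence. By Lemma 3.4, $x\in\mathcal B(\ell,\Phi)$. Suppose that $x$ is not Drucker stable. By (3.4), there is a set $M$ of positive measure on which $\gamma=0$, $\hat h<0$, $\lambda>0$ and $\hat t'>0$. Near a density point of $M$ we find $s_1<s_2<s_3<s_4$ in $M$ with two properties:

- $(\hat t,\hat z,\hat w)$ maps $[s_1,s_4]$ into one of the balls $B$;
- $M$ has positive measure in each of the three subintervals.

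Choose rational numbers with $\hat t(s_1)<a<a'<\hat t(s_2)$ and $\hat t(s_3)<b<\hat t(s_4)$. For large $k$, the viscous solution $z_k$ stays in $B$ on $[a,b]$. Moreover,

$$G_k:=\{t\in[\hat t_k(s_2),\hat t_k(s_3)]:g(w_k(t))>0\}\subset[a',b].$$

On $G_k$ we have $\frac{\mathrm d}{\mathrm dt}g(w_k)\ge-\omega_k+\frac12|h^*|\|\dot z_k\|$. Off $G_k$, the state rests. Integration gives

$$\frac{|h^*|}2\int_{s_2}^{s_3}\lambda_k\,\mathrm ds\le\gamma_k(s_3)^++\|\omega_k\|_{L^2}|G_k|^{1/2}.$$

The left-hand side has a positive limit, $\gamma_k(s_3)\to0$, and $\|\omega_k\|_{L^2}$ is bounded. Hence $|G_k|$ is bounded away from zero. So the loads are $i$-critical for one fixed $i$ and infinitely many $k$, which contradicts (i). □

**Corollary 3.7.** *For all data, $\mathcal B(\ell,\Phi)$ contains a Drucker stable solution. If the data are admissible, then $\mathcal D(\ell,\Phi)\ne\emptyset$.*

*Proof.* Apply Theorem 3.6 and Lemma 3.4 with $\ell_k=\ell$ and $\rho_k=\varepsilon_k$. For the second claim, stop the solution at the last parameter with $\gamma\le0$. Since $\hat t'=0$ on $G$, we have $\hat t=T$ there. □

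## 4 Existence of globally optimal solutions

Let $J(x,\ell):=j(\hat z(S))+\frac\beta2\|\ell\|_{H^1}^2$. We compare the problems

$$V(\Phi):=\min\{J(x,\ell):\ell\in H^1,\ x\in\mathcal L(\ell,\Phi)\},\tag{OCP}$$

$$V_D(\Phi):=\min\{J(x,\ell):\ell\in H^1,\ x\in\mathcal D(\ell,\Phi)\}.\tag{OCP$_D$}$$

For $\Phi=0$, the first one is the problem of [KMS21]. We also need the value that can be guaranteed without any influence on the choice of the solution. Call $\ell$ *strictly feasible* if every $x\in\mathcal B(\ell,\Phi)$ satisfies $\gamma(0)<0$ and $\gamma(S)<0$, and set

$$V_+(\Phi):=\inf_{\ell\text{ strictly feasible}}\ \max_{x\in\mathcal B(\ell,\Phi)}J(x,\ell).$$

**Theorem 4.1.** *The problems (OCP) and (OCP$_D$) have solutions, and $V\le V_D\le V_+<\infty$. On $\mathcal P$, the function $V_D$ is lower semicontinuous and $V_+$ is upper semicontinuous.*

*Proof.* For $\ell_0(t):=\nabla\mathcal E(z_0)+\nabla\Phi(t,z_0)$ we have $W(t,z_0)=0\in\operatorname{int}K$. The only solution is then constant, so $\ell_0$ is strictly feasible. Corollary 3.7 gives $V_D\le V_+$.

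Minimizing sequences of loads are bounded in $H^1$, and so are optimal loads for $\Phi_k\to\Phi$. Lemma 3.4 and the weak lower semicontinuity of the norm thus give the existence of minimizers and the lower semicontinuity of $V_D$.

Now let $\ell$ be strictly feasible for $\Phi$, and let $\Phi_k\to\Phi$. By Lemma 3.4, $\ell$ is strictly feasible for $\Phi_k$ if $k$ is large, and the maximum of $J(\cdot,\ell)$ over $\mathcal B(\ell,\Phi_k)$ has upper limit at most that over $\mathcal B(\ell,\Phi)$. Hence $V_+$ is upper semicontinuous. □

**Example 4.2 (A gap).** Let $n=1$, $\mathcal R=|\cdot|$, $\Phi=0$, $T=1$, $z_0=0$, and

$$\mathcal E'(z)=-1-z\ \text{ on }[-3,3],\qquad j(z)=(z-1)^2,\qquad\beta=2\tanh1.$$

The pair $z(t)=-\ell(t)=\sinh t/(2\sinh1)$ solves (RIS) and has $J=\frac12$. The pair $z=\ell=0$ is Drucker stable and has $J=1$.

Consider any $x\in\mathcal L(\ell,0)$ with $J<1$. Then $\zeta:=\hat z(S)\in(0,2)$ and $\|\ell\|_\infty^2\le\coth1\,\|\ell\|_{H^1}^2<\coth^21<4$. At $\min\Sigma$ and $\max\Sigma$ we have $|\hat\ell+1+\hat z|=1$. So $\ell$ takes the values $0$ and $-\zeta$, which implies $\|\ell\|^2_{H^1}\ge\zeta^2\coth1$. Hence $J\ge(\zeta-1)^2+\zeta^2\ge\frac12$. Moreover, $\hat h(\max\Sigma)=-1$, so $x$ is not Drucker stable by Lemma 3.3.

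We conclude that $V=\frac12$ and $V_D=1$. The above minimizer of (OCP) is smooth, so the hypotheses of [KMS21, Theorem 6.3] are satisfied.

## 5 Reverse approximation

### 5.1 Unloading and stretching of time

Fix $x\in\mathcal L(\ell,\Phi)$ and extend it by constants to $I:=[-1,S+1]$. Let $\chi(s):=\min\{1,\operatorname{dist}(s,\Sigma)\}$, with $\chi=1$ if $\Sigma=\emptyset$. For small $\delta>0$, we move the driving force into the interior of $K$ wherever the state rests:

$$\bar\ell:=\hat\ell-\delta\chi\nu(\hat w),\qquad\bar w:=\hat w-\delta\chi\nu(\hat w),\qquad\bar\gamma:=g(\bar w).$$

We always assume $\delta(S+2)\le\min\{d,T/2\}$, where $d$ is the constant from (2.2) for a sufficiently large ball. Then

$$\bar w=\hat w\ \text{ on }\Sigma,\qquad\bar\gamma\le-\delta\chi<0\ \text{ on }I\setminus\Sigma,\qquad\chi(-1)=\chi(S+1)=1.\tag{5.1}$$

In particular, $\bar\gamma^+=\gamma^+$ and $\hat z'=\lambda\nu(\bar w)$.

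Next, let $\varpi:I\to(0,\delta]$ be measurable, bounded away from zero, and equal to $\delta$ outside $G$. Define the bi-Lipschitz map $\theta:I\to[0,T]$ by

$$\theta(s):=\int_{-1}^s(c\,\hat t'+\varpi),\tag{5.2}$$

where $c\in[1-\delta(S+2)/T,\,1]$ is determined by $\theta(S+1)=T$.

**Lemma 5.1.** *As $\delta\to0$, uniformly with respect to $\varpi$, we have $\theta\to\hat t$ uniformly, $\bar\ell\circ\theta^{-1}\to\ell$ in $H^1$, and $\Phi\circ\hat t\circ\theta^{-1}\to\Phi$ in $\mathcal P$.*

*Proof.* Clearly $|\theta-\hat t|\le C\delta$. So $\tau:=\hat t\circ\theta^{-1}$ tends uniformly to the identity, and $0\le\dot\tau\le1/c$. Hence $\ell\circ\tau\to\ell$ uniformly and $\|\frac{\mathrm d}{\mathrm dt}(\ell\circ\tau)\|_{L^2}^2\le c^{-1}\|\dot\ell\|_{L^2}^2$. Weak convergence and this norm bound imply strong convergence. The same argument applies to $\Phi$.

The function $\chi\nu(\hat w)\in H^1(I;\mathbb R^n)$ vanishes on $\Sigma$, and $\theta'\ge\delta$ outside $\Sigma$. Therefore the squared $H^1$-norm of $\delta(\chi\nu(\hat w))\circ\theta^{-1}$ is at most $C\delta$. □

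We will use the following consequence of the 1-Lipschitz continuity of $(\hat t,\hat z)$. Suppose that curves $(t,z)$ on $I$, with $t$ nondecreasing, converge uniformly to $(\hat t,\hat z)$, and that their length functions $t(s)+\int_{-1}^s\|z'\|$ converge uniformly to that of $(\hat t,\hat z)$. Then their normalized parametrizations converge to $x$.

### 5.2 Approximation by viscous solutions

In this subsection $\Phi=0$. We fix $\delta$, and constants may depend on it. In (5.2) choose

$$\varpi=\frac{\varepsilon\delta}{\varepsilon+\delta\gamma^+}.$$

Denote the resulting map by $\theta_\varepsilon$, its constant by $c_\varepsilon$, and its inverse by $s_\varepsilon$. Functions of $s$ are regarded as functions of $t$ through $s_\varepsilon$. Since $\hat t'=0$ and $\lambda=1$ on $G$,

$$\lambda\dot s_\varepsilon=f_\varepsilon+\frac{\gamma^+}\varepsilon,\qquad f_\varepsilon:=\frac\lambda{c_\varepsilon\hat t'+\delta}\circ s_\varepsilon\in[0,1/\delta],\qquad\dot s_\varepsilon\le\frac C\varepsilon.\tag{5.3}$$

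Let $r$ solve the scalar equation

$$\dot r=f_\varepsilon-y,\qquad y:=\frac{(\bar\gamma+r)^+-\bar\gamma^+}\varepsilon,\qquad r(0)=0,$$

and define

$$z_\varepsilon:=\hat z-\int_0^t\dot r\,\nu(\bar w),\qquad w_\varepsilon:=\bar w+r\nu(\bar w),\qquad\ell_\varepsilon:=w_\varepsilon+\nabla\mathcal E(z_\varepsilon).\tag{5.4}$$

**Lemma 5.2.** *For small $\varepsilon$ we have $z_\varepsilon=z_\varepsilon[\ell_\varepsilon]$, $0\le r\le\varepsilon/\delta$ and $\|z_\varepsilon-\hat z\circ s_\varepsilon\|_\infty\le C\varepsilon$. Moreover, $\|\ell_\varepsilon-\bar\ell\circ s_\varepsilon\|_{H^1}\to0$ as $\varepsilon\to0$.*

*Proof.* If $r<0$, then $\dot r\ge0$. Hence $r\ge0$. Where $\bar\gamma\ge0$, we have $y=r/\varepsilon$. Where $\bar\gamma<0$, we have $f_\varepsilon=0$ and $0\le y=-\dot r\le r/\varepsilon$. This implies

$$r\le\varepsilon/\delta,\qquad|\dot r|\le1/\delta,\qquad(y-r/\varepsilon)\,\dot r\ge0.$$

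By (5.3) and (2.2),

$$\varepsilon\dot z_\varepsilon=(\bar\gamma+r)^+\nu(\bar w)=g(w_\varepsilon)^+\nu(w_\varepsilon),$$

which is (3.1). Since $\nu(\bar w)$ has finite variation, integration by parts in (5.4) gives the bound on $z_\varepsilon-\hat z\circ s_\varepsilon$.

Next we show that $\dot r\to0$ in $L^2$. We have

$$\int_0^T\dot r^2=\int_0^Tf_\varepsilon\dot r-\int_0^Ty\dot r\le\int_0^Tf_\varepsilon\dot r-\frac{r(T)^2}{2\varepsilon}\le\int_0^Tf_\varepsilon\dot r.$$

As $\dot r\rightharpoonup0$, it suffices to know that $\{f_\varepsilon\}$ is relatively compact in $L^2(0,T)$. The linear maps $v\mapsto v\circ s_\varepsilon$ are uniformly bounded from $L^2(I)$ to $L^2(0,T)$, because $\theta_\varepsilon'\le1+\delta$. For Lipschitz continuous $v$, the images are bounded in $BV$, hence relatively compact. By density, the images of any compact subset of $L^2(I)$ are relatively compact as well. This applies to $\{\lambda/(c\hat t'+\delta):c\in[\frac12,1]\}$.

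Finally, $\ell_\varepsilon-\bar\ell=r\nu(\bar w)+\nabla\mathcal E(z_\varepsilon)-\nabla\mathcal E(\hat z)$ is of order $\varepsilon$. Its time derivative is bounded by $C|\dot r|+C\varepsilon(1+\|\bar w'\|)\dot s_\varepsilon$. By (5.3), the squared $L^2$-norm of the last term is at most $C\varepsilon\int_I(1+\|\bar w'\|)^2\,\mathrm ds$. □

So far Drucker stability has not been used. It enters through the next estimate. For a constant $C_0$, let $Q_\varepsilon:=\{s\in I:\chi(s)\le C_0\varepsilon\}$.

**Lemma 5.3.** *If $x$ is Drucker stable, then $\int_{Q_\varepsilon}\hat h^-\theta_\varepsilon'\,\mathrm ds\le C\sqrt\varepsilon$ for small $\varepsilon$.*

*Proof.* By Lemma 3.3, $\hat h^-=0$ on $\Sigma\setminus G$, except at countably many points.

Let $(a,b)$ be a viscous jump. There the load is constant, so $\hat h$ is Lipschitz continuous with a constant independent of the jump. With $\alpha=\varepsilon/\delta$ and $v=\gamma+\alpha$, we have $v'=-\hat h$, $v(a)=v(b)=\alpha$ and $\theta'_\varepsilon=\varepsilon/v$. Integration by parts gives

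$$\int_a^b\frac{(v')^2}{v^2}=-\int_a^bv''\Big(\frac1\alpha-\frac1v\Big)\le\frac{C(b-a)}\alpha.$$

By the Cauchy–Schwarz inequality, $\int_a^b|\hat h|\theta_\varepsilon'\le C\sqrt\varepsilon\,(b-a)$. We sum this over all jumps.

Every component $I'$ of $I\setminus\Sigma$ meets $Q_\varepsilon$ in a set of measure at most $2C_0\varepsilon$. Unless $I'$ contains $-1$, its left end point lies in $\Sigma\setminus G$ and is not the beginning of a jump. There $\hat h\ge0$ by Lemma 3.3, so $\sup_{I'}\hat h^-\le\int_{I'}|\hat h'|$. Since $\hat h\in H^1(I)$, the total contribution of $I\setminus\Sigma$ is at most $C\varepsilon$. □

**Lemma 5.4.** *Let $\sigma=\frac12$ if $x$ is Drucker stable, and $\sigma=1$ otherwise. There is $C_\delta$ such that, for small $\varepsilon$,*

$$\|u\|_{H^1}\le\exp(-C_\delta\varepsilon^{-\sigma})\quad\Longrightarrow\quad\|z_\varepsilon[\ell_\varepsilon+u]-z_\varepsilon\|_\infty\le\varepsilon^2.$$

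*Proof.* Let $\rho=\|u\|_{H^1}\le\varepsilon^2$ and $z=z_\varepsilon[\ell_\varepsilon+u]$, with driving force $w$. Set

$$\xi=z-z_\varepsilon,\qquad D=g(w)-g(w_\varepsilon),\qquad\mu=\frac{g(w)^+-g(w_\varepsilon)^+}\varepsilon.$$

We work on the maximal initial interval on which $\|\xi\|\le\varepsilon^2$. Omitting the argument $t$ of $h$, we compute

$$\begin{aligned}\dot\xi&=\mu\nu(w)+\|\dot z_\varepsilon\|\big(\nu(w)-\nu(w_\varepsilon)\big),\\\dot D&=-h(z,w)\mu-\big(h(z,w)-h(z_\varepsilon,w_\varepsilon)\big)\|\dot z_\varepsilon\|+\langle\nu(w)-\nu(w_\varepsilon),\dot\ell_\varepsilon\rangle+\langle\nu(w),\dot u\rangle.\end{aligned}$$

Here $\|w-w_\varepsilon\|\le C(\rho+\|\xi\|)$, $\mu D\ge0$ and $|\mu|\le|D|/\varepsilon$. If $\mu\ne0$, then $\bar\gamma\ge-C\varepsilon$. By (5.1), this gives $s_\varepsilon\in Q_\varepsilon$ for a suitable $C_0$, and then $h(z,w)\ge\hat h-C\varepsilon$.

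Therefore $N:=\rho+\|\xi\|+\varepsilon^{-1/2}|D|$ satisfies

$$\dot N\le\Big(\frac{\hat h^-\mathbb 1_{Q_\varepsilon}}\varepsilon+\frac C{\sqrt\varepsilon}\big(1+\|\dot\ell_\varepsilon\|+\|\dot z_\varepsilon\|\big)\Big)N+\frac C{\sqrt\varepsilon}\|\dot u\|,\qquad N(0)\le\frac{C\rho}{\sqrt\varepsilon}.$$

The functions $\dot\ell_\varepsilon$ and $\dot z_\varepsilon$ are bounded in $L^1$. The time integral of $\hat h^-\mathbb 1_{Q_\varepsilon}$ is at most $C\varepsilon^{1-\sigma}$, by Lemma 5.3 if $\sigma=\frac12$ and trivially if $\sigma=1$. Gronwall's lemma yields $N\le C\rho\,\varepsilon^{-1/2}\exp(C\varepsilon^{-\sigma})$. For large $C_\delta$ this is less than $\varepsilon^2$, so the maximal interval is $[0,T]$. □

**Theorem 5.5 (Robust reverse approximation).** *Let $x\in\mathcal L(\ell,0)$, let $\sigma$ be as in Lemma 5.4, and let $\rho_\varepsilon\ge0$ satisfy $\varepsilon^\sigma\log\rho_\varepsilon\to-\infty$, where $\log0=-\infty$. Then there are loads $\ell_\varepsilon\to\ell$ in $H^1$ such that*

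$$x_\varepsilon[\ell_\varepsilon+u_\varepsilon]\to x\qquad\text{whenever }\|u_\varepsilon\|_{H^1}\le\rho_\varepsilon.$$

*For small $\varepsilon$, the initial and final driving forces of all these solutions lie in $\operatorname{int}K$.*

*Proof.* Fix $\delta$. For small $\varepsilon$, Lemma 5.4 applies to all $\|u\|_{H^1}\le\rho_\varepsilon$. By (5.1), the perturbed driving force satisfies $g\le-\delta+C\varepsilon<0$ at $t=0$ and $t=T$. By (3.1), the perturbed velocity differs from $\dot z_\varepsilon$ by at most $C\varepsilon$. Moreover,

$$\int_0^t\|\dot z_\varepsilon\|=\int_{-1}^{s_\varepsilon(t)}\lambda\,\mathrm ds-r(t).$$

Hence the perturbed graphs, parametrized by $\theta_\varepsilon$, and their length functions differ from those of $x$ by at most $C_1\delta+C\varepsilon$, with $C_1$ independent of $\delta$. Now let $\delta=\delta_\varepsilon$ tend to zero sufficiently slowly, and use Lemmas 5.1 and 5.2. □

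### 5.3 Approximation by uniquely solvable systems

We next enforce a Drucker stable solution by an arbitrarily weak perturbation of the energy. It penalizes the distance to the prescribed state, measured along the jump path.

**Proposition 5.6.** *Let $\Phi$ be smooth and $x\in\mathcal D(\ell,\Phi)$. There are data $(\ell_\delta,\Phi_\delta)\to(\ell,\Phi)$ in $H^1\times\mathcal P$ such that $\mathcal B(\ell_\delta,\Phi_\delta)$ has exactly one element $x_\delta$, the load $\ell_\delta$ is strictly feasible for $\Phi_\delta$, and $x_\delta\to x$.*

*Proof.* *(i) The penalty.* For $q=(t,l,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, let $\varphi(\tau;q)$ solve

$$\partial_\tau\varphi=\nu\big(l-\nabla\mathcal E(\varphi)-\nabla\Phi(t,\varphi)\big),\qquad\varphi(0;q)=y.$$

Put $\hat q=(\hat t,\hat\ell,\hat z)$. Let $\mathcal C$ consist of all $(s,\tilde s)\in\Sigma\times\Sigma$ such that $s=\tilde s$ or both lie in the closure of the same jump. This set is compact, since the lengths of the jumps are summable. On $\mathcal C$ we have $\hat z(\tilde s)=\varphi(\tilde s-s;\hat q(s))$.

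On an interval of $[0,S]$ where $\hat t$ is constant, the energy decreases strictly by (2.1). Hence $(\hat t,\hat z)$ is injective on $[0,S]$. Consider the smooth map

$$(q,z,\tau)\mapsto\big(q,\ z,\ \langle z-\varphi(\tau;q),\partial_\tau\varphi(\tau;q)\rangle\big).$$

It is injective on the compact set $\{(\hat q(s),\hat z(\tilde s),\tilde s-s):(s,\tilde s)\in\mathcal C\}$. On this set, its last component vanishes and has the $\tau$-derivative $-1$. So the map is a diffeomorphism on a neighborhood of that set.

Setting the last component to zero therefore defines a smooth function $\tau=\pi(q,z)$ near $\mathcal K:=\{(\hat q(s),\hat z(\tilde s)):(s,\tilde s)\in\mathcal C\}$. On $\mathcal K$ we have $\pi=\tilde s-s$ and $\nabla_z\pi=\nu(\hat w(\tilde s))$. After shrinking the neighborhood, $\pi(q,z)=0$ whenever $z=y$.

Let $F\in C_c^\infty$ be the product of $\frac12\pi^2$ and a cut-off function that equals one near $\mathcal K$. If $\Sigma=\emptyset$, take $F=0$. Then

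$$\begin{aligned}\nabla_zF(\hat q(s),\hat z(s))&=0&&\text{for }s\in I,\\\nabla_zF(\hat q(s),\hat z(\tilde s))&=(\tilde s-s)\,\nu(\hat w(\tilde s))&&\text{for }(s,\tilde s)\in\mathcal C,\\\nabla_z^2F(\hat q(s),\hat z(s))&=\nu(\hat w(s))\otimes\nu(\hat w(s))&&\text{for }s\in\Sigma.\end{aligned}\tag{5.5}$$

*(ii) The data.* Take $\varpi=\delta$ in (5.2) and set

$$\ell_\delta(\theta(s)):=\bar\ell(s),\qquad\Phi_\delta(\theta(s),z):=\Phi(\hat t(s),z)+\delta F(\hat q(s),z).$$

Since $\theta'\ge\delta$, the last term has $\mathcal P$-norm at most $C\sqrt\delta$. Lemma 5.1 gives the convergence of the data. By rate independence, we may use $s\in I$ as the physical time. Let $\widetilde W(s,z)$ be the new driving force.

By (5.5), $\widetilde W(s,\hat z(s))=\bar w(s)$. If $(a,b)$ is a jump and $s,\tilde s\in[a,b]$, then (5.5) and (2.2) give

$$\nu\big(\widetilde W(s,\hat z(\tilde s))\big)=\nu(\hat w(\tilde s)),\qquad g\big(\widetilde W(s,\hat z(\tilde s))\big)=\delta\big(s-k(\tilde s)\big),\qquad k(\tilde s):=\tilde s-\frac{\gamma(\tilde s)}\delta.\tag{5.6}$$

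*(iii) A solution.* As in the scalar theory [RS13], we use the monotone envelope. Put $\bar k(\tilde s):=\max_{[a,\tilde s]}k$ on every jump $(a,b)$, and $\bar k(\tilde s):=\tilde s$ outside $G$. Since $k(\tilde s)\le\tilde s$ with equality at $a$ and $b$, the function $\bar k$ is nondecreasing and Lipschitz continuous on $I$.

By (5.1) and (5.6), the curve $\tilde s\mapsto(\bar k(\tilde s),\hat z(\tilde s))$ is, after normalization, a parametrized BV solution. It begins and ends with $g<0$. In the original time scale, its time component is $\theta\circ\bar k$. Since $\hat t\circ\bar k=\hat t$, this is $\hat t+O(\delta)$. So these solutions converge to $x$.

*(iv) Uniqueness.* Let $(\mathsf s,\mathsf z)$ be any solution. Suppose that it agrees with the above curve up to the point $(\bar k(s^*),\hat z(s^*))$. It suffices to show that the two agree a little further, and that no continuation exists if $s^*=S+1$. There are three cases.

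If $s^*\notin\Sigma$, then $g(\widetilde W)<0$ near this point. The state has to rest, and both claims follow.

Next, let $s^*\in[a,b)$ for a jump $(a,b)$. Let $\tilde s$ be $s^*$ plus the length covered by $\mathsf z$ from this point on. For a while, $\mathsf s$ and $\tilde s$ stay in $[a,b)$. By (5.6), both $\mathsf z$ and $\hat z\circ\tilde s$ solve $z'=\|\mathsf z'\|\,\nu(\widetilde W(\mathsf s,z))$, so they coincide. By (5.6) again, $\mathsf s$ increases only where $\mathsf s\le k(\tilde s)$, and $\tilde s$ increases only where $\mathsf s\ge k(\tilde s)$. Hence $\mathsf s$ does not increase where $\mathsf s>\bar k(\tilde s)$. Since $\bar k$ is locally constant where $\bar k>k$, the function $\bar k(\tilde s)$ does not increase where $\mathsf s<\bar k(\tilde s)$. Thus $\mathsf s=\bar k(\tilde s)$ persists.

In the remaining case, $s^*\in\Sigma\setminus G$ is not the beginning of a jump, so $\hat h(s^*)\ge0$ by Lemma 3.3. By (5.5), the new hardening modulus at this point is at least $\delta$, and Lemma A.1 applies. □

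We summarize the section as follows.

**Theorem 5.7 (Characterization of Drucker stability).** *For $x\in\mathcal L(\ell,0)$, the following statements are equivalent:*

*(a) $\langle\hat\ell',\hat z'\rangle\ge0$ almost everywhere.*

*(b) There are $\rho_\varepsilon\to0$ with $\varepsilon\log\rho_\varepsilon\to0$ and loads $\ell_\varepsilon\rightharpoonup\ell$ in $H^1$ such that $x_\varepsilon[\ell_\varepsilon+u_\varepsilon]\to x$ whenever $\|u_\varepsilon\|_{H^1}\le\rho_\varepsilon$.*

*(c) For all $\rho_\varepsilon$ with $\sqrt\varepsilon\log\rho_\varepsilon\to-\infty$, there are loads $\ell_\varepsilon\to\ell$ strongly in $H^1$ with the convergence property in (b).*

*(d) There are data $(\ell_k,\Phi_k)\to(\ell,0)$ in $H^1\times\mathcal P$ with $\mathcal B(\ell_k,\Phi_k)=\{x_k\}$ and $x_k\to x$.*

*Proof.* Theorem 5.5 shows (a)⇒(c). The choice $\rho_\varepsilon=\exp(-\varepsilon^{-3/4})$ gives (c)⇒(b), and Theorem 3.6 gives (b)⇒(a). Proposition 5.6 shows (a)⇒(d). A unique solution is Drucker stable by Corollary 3.7, so (d)⇒(a) follows from Lemma 3.4. □

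**Corollary 5.8 (The smallest closed solution concept).** *Let $\mathcal S$ assign to all admissible data a non-empty set $\mathcal S(\ell,\Phi)\subset\mathcal L(\ell,\Phi)$. Suppose that its graph is closed under strong convergence of the data. Then $\mathcal D(\ell,\Phi)\subset\mathcal S(\ell,\Phi)$ for every smooth $\Phi$, in particular for $\Phi=0$. The map $\mathcal D$ itself has these properties.*

*Proof.* The solutions $x_\delta$ of Proposition 5.6 must belong to $\mathcal S(\ell_\delta,\Phi_\delta)$, and hence $x\in\mathcal S(\ell,\Phi)$. The last claim follows from Corollary 3.7 and Lemma 3.4. □

## 6 Approximation of optimal control problems via viscous regularization

Let $w_\varepsilon[\ell]$ denote the driving force along $z_\varepsilon[\ell]$. The robust viscous problem reads

$$\left.\begin{aligned}\min\quad&J_{\varepsilon,\rho}(\ell):=\sup_{\|u\|_{H^1}\le\rho}j\big(z_\varepsilon[\ell+u](T)\big)+\frac\beta2\|\ell\|_{H^1}^2\\\text{s.t.}\quad&\ell\in H^1,\quad w_\varepsilon[\ell](0)\in K,\\&\operatorname{dist}\big(w_\varepsilon[\ell+u](T),K\big)\le\varepsilon^{1/8}\quad\text{for all }\|u\|_{H^1}\le\rho.\end{aligned}\right\}\tag{rOCP$_{\varepsilon,\rho}$}$$

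For $\rho=0$ and $\Phi=0$, this is the viscous problem of [KMS21]. For small $\rho$, the load $\ell_0$ from the proof of Theorem 4.1 is feasible, with a cost independent of $\varepsilon$ and $\rho$. The map $\ell\mapsto z_\varepsilon[\ell]$ takes weakly convergent sequences to uniformly convergent ones. So the direct method gives a minimizer. We denote the minimal value by $V_{\varepsilon,\rho}(\Phi)$.

We first identify situations in which $V_D$ can be guaranteed. We call $x\in\mathcal D(\ell,0)$ *nondegenerate* if it has finitely many viscous jumps $(a_1,b_1),\dots,(a_N,b_N)$ and $\hat h>0$ holds at all $b_i$ and on $\Sigma\setminus\bigcup_i[a_i,b_i]$.

**Proposition 6.1.**

*(a) We have $\liminf_{\Phi\to0}V_+(\Phi)=V_D(0)$, where the value $\Phi=0$ is included in the lower limit.*

*(b) The set $\mathcal P_0:=\{\Phi:V_+(\Phi)=V_D(\Phi)\}$ is a dense $G_\delta$ subset of $\mathcal P$.*

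*(c) If (OCP$_D$) with $\Phi=0$ has a nondegenerate minimizer, then $0\in\mathcal P_0$.*

*Proof.* Proposition 5.6, applied to a minimizer, shows that $\liminf_{\Psi\to\Phi}V_+(\Psi)\le V_D(\Phi)$ for smooth $\Phi$. Together with Theorem 4.1, this gives (a).

For (b), note that $O_\kappa:=\{V_+-V_D<\kappa\}$ is open for every $\kappa>0$. The continuity points of the lower semicontinuous function $V_D$ are dense. So every non-empty open set contains a non-empty open set $U$ on which $V_D$ oscillates by less than $\kappa/2$. Take a smooth $\Phi\in U$, and then $\Psi\in U$ with $V_+(\Psi)<V_D(\Phi)+\kappa/2$. Then $\Psi\in O_\kappa$. Hence $O_\kappa$ is dense, and Baire's theorem applies.

For (c), let $(x,\ell)$ be the minimizer, with its jumps in increasing order. Since $\hat h(a_i)\le0$ by (3.4), we have $b_i<a_{i+1}$. Fix $\delta$, take $\varpi=\delta$, and use $s\in I$ as the physical time. Consider the load

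$$\bar\ell+\sum_{i=1}^N\alpha_i\psi_i\,\nu(\hat w(a_i)),\qquad\psi_i(s):=\operatorname{dist}\big(s,I\setminus(a_i,b_i)\big).$$

We need two observations.

First, if $\alpha_i>0$, then every solution $(\mathsf s,\mathsf z)$ starting at $(a_i,\hat z(a_i))$ jumps to $\hat z(b_i)$ at time $a_i$. Indeed, as long as $\mathsf s=a_i$, the state follows the jump path, and time cannot advance in the interior of this path. The only alternative is that $\mathsf s>a_i$ immediately. In that case, let $L$ be the length covered by $\mathsf z$, and let $P=\alpha_i\psi_i(\mathsf s)>0$. Near the starting point, Gronwall's lemma gives $\|\mathsf z-\hat z(a_i+L)\|\le CLP$. Thus the value of $g$ is $\gamma(a_i+L)+(1+o(1))P>0$. This forces $\mathsf s'=0$, a contradiction.

Second, if $\alpha_i=0$, then the solution starting at $(a_i,\hat z(b_i))$ rests until $b_i$ and then follows $(s,\hat z(s))$ up to $a_{i+1}$, where $a_{N+1}:=S+1$. This follows from (5.1) and Lemma A.1. Likewise, the solution starting at $(-1,z_0)$ follows $(s,\hat z(s))$ up to $a_1$.

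Now let $O$ be an open neighborhood of $\hat z(S)$, so small that $g<0$ on $O$ for the final load. We choose $\alpha_N,\dots,\alpha_1>0$ in this order such that all solutions starting at $(a_i,\hat z(a_i))$ end in $O$. Suppose that $\alpha_{i+1},\dots,\alpha_N$ have been chosen. By the second observation, all solutions starting at $(a_i,\hat z(b_i))$ end in $O$ if $\alpha_i=0$. By Lemma 3.4, this remains true for small $\alpha_i>0$. The first observation completes the step.

The resulting load is strictly feasible, and all its solutions end in $O$. Since $\delta$, $O$ and the $\alpha_i$ can be taken arbitrarily small, Lemma 5.1 gives $V_+(0)\le J(x,\ell)$. □

**Lemma 6.2.** *For all $\Phi\in\mathcal P$ and $\kappa>0$, there are a load $\ell$ and $\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $0\le\rho\le\varepsilon_0$, the load $\ell$ is feasible for (rOCP$_{\varepsilon,\rho}$) and $J_{\varepsilon,\rho}(\ell)\le V_+(\Phi)+\kappa$.*

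*Proof.* Take a strictly feasible $\ell$ whose maximal cost is less than $V_+(\Phi)+\kappa$. If the claim failed along sequences $\varepsilon_k\to0$ and $u_k\to0$, Lemma 3.4 would yield $x\in\mathcal B(\ell,\Phi)$ with $\gamma(S)\ge0$ or $J(x,\ell)\ge V_+(\Phi)+\kappa$. Both are impossible. □

**Theorem 6.3 (Main result – the limit of the robust viscous problems).** *Let $\rho_\varepsilon\ge0$ tend to zero as $\varepsilon\searrow0$, and write $V_\varepsilon:=V_{\varepsilon,\rho_\varepsilon}(\Phi)$.*

*(i) If $\Phi=0$ and $\varepsilon\log\rho_\varepsilon\to-\infty$, then $V_\varepsilon\to V(0)$.*

*(ii) If $\varepsilon\log\rho_\varepsilon\to0$, then, for every $\Phi\in\mathcal P$,*

$$V_D(\Phi)\le\liminf_{\varepsilon\searrow0}V_\varepsilon\le\limsup_{\varepsilon\searrow0}V_\varepsilon\le V_+(\Phi).$$

*(iii) If $\varepsilon\log\rho_\varepsilon\to0$, then $V_\varepsilon\to V_D(\Phi)$ in each of the following cases:*

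- *$\Phi=0$ and $\sqrt\varepsilon\log\rho_\varepsilon\to-\infty$;*
- *$\Phi=0$ and (OCP$_D$) has a nondegenerate minimizer;*
- *$\Phi$ belongs to the dense $G_\delta$ set $\mathcal P_0$.*

*In (i) and (iii), every sequence of minimizers with $\varepsilon\to0$ has a subsequence that converges strongly in $H^1$. Its limit is an optimal control of (OCP) or (OCP$_D$), respectively.*

*Proof.* Let $\ell_k$ be minimizers for $\varepsilon_k\to0$. Comparison with $\ell_0$ shows that they are bounded, so we may assume $\ell_k\rightharpoonup\ell^*$. In case (i), put $u_k=0$. Otherwise take $u_k$ from Theorem 3.6. A subsequence of $x_{\varepsilon_k}[\ell_k+u_k]$ converges to some $x^*$. By the constraints, $x^*\in\mathcal L(\ell^*,\Phi)$, and in cases (ii) and (iii) even $x^*\in\mathcal D(\ell^*,\Phi)$. Along this subsequence,

$$J(x^*,\ell^*)\le j(\hat z^*(S^*))+\frac\beta2\liminf_k\|\ell_k\|_{H^1}^2\le\liminf_kV_{\varepsilon_k}.\tag{6.1}$$

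This proves all lower bounds.

The upper bound in (i), and in the first case of (iii), follows from Theorem 5.5 applied to a minimizer of (OCP) or (OCP$_D$), respectively. The upper bound in (ii) is Lemma 6.2. Together with Proposition 6.1, it also gives the other two cases of (iii).

In (i) and (iii), equality thus holds in (6.1), so $(x^*,\ell^*)$ is optimal. The same estimate with upper limits shows $\|\ell_k\|_{H^1}\to\|\ell^*\|_{H^1}$. Hence the convergence is strong. □

**Remark 6.4.** *For every $\kappa>0$, there is $c>0$ such that $V_{\varepsilon,\exp(-c/\varepsilon)}\ge V_D-\kappa$ for all small $\varepsilon$. Otherwise there would be sequences $c_k\to0$ and $\varepsilon_k\le c_k^2$ that contradict the lower bound just proved. In Example 4.2, the viscous optimal values for $\rho=0$ tend to $\frac12$. Nevertheless, for small $\varepsilon$, every control that is feasible for the tolerance $e^{-c/\varepsilon}$ has a worst-case cost of at least $1-\kappa$.*

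**Remark 6.5.** *The identity $V_+=V_D$ does not hold for every energy. Modify Example 4.2 by taking $\mathcal E'=-1$ on $[-3,3]$. For $\ell=0$, the state may slide to $z=1$ and stop, so $V_D=0$. Loads with $\|\ell\|_\infty\ge2$ cost more than $1$. For any other strictly feasible load, either $\ell<0$ and the state rests, or some solution slides to $z=3$ at the first zero of $\ell$ and never falls below this value. Hence $V_+\ge1$.*

*For a fixed degenerate energy and tolerances above the range in the first case of Theorem 6.3(iii), we only have the bounds in (ii). We do not know whether $V_+=V_D$ holds generically among time-independent energies.*

## A Appendix: Local uniqueness under hardening

The following argument uses an inequality for play operators from [BKS04]. It needs the smoothness of $\partial K$ only near the point under consideration.

**Lemma A.1.** *Suppose that two parametrized BV solutions for the same data pass through a point $(t^*,z^*)$ with $t^*<T$, where $w^*=W(t^*,z^*)$ satisfies $g(w^*)=0$ and $h(t^*,z^*,w^*)>0$. Then they coincide on some interval after passing this point.*

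*Proof.* We work in a neighborhood where $h\ge h_0>0$. By (3.4), $(\gamma^+)'\le0$, so $\gamma\le0$, and $h_0\lambda\le\omega(\hat t)\hat t'$. In particular, $\hat t'>0$ a.e., and $\hat t$ has an absolutely continuous inverse. The solutions are therefore graphs of absolutely continuous functions $z_1,z_2$ with $\|\dot z_i\|\le\omega/h_0$.

Let $g_i,\nu_i,h_i$ be the values of $g,\nu,h$ along $z_i$. Put $\mu_i=h_i\|\dot z_i\|$ and $\alpha_i=\langle\nu_i,\partial_tW(t,z_i)\rangle$. Then

$$\dot g_i=\alpha_i-\mu_i,\qquad g_i\le0\le\mu_i,\qquad\mu_ig_i=0.$$

If $g_1>g_2$, then $\mu_2=0$, and symmetrically. On $\{g_1=g_2\}$ we have $\dot g_1=\dot g_2$ almost everywhere. In all cases,

$$\frac{\mathrm d}{\mathrm dt}|g_1-g_2|+|\mu_1-\mu_2|\le|\alpha_1-\alpha_2|\le C\omega\|z_1-z_2\|.$$

From $\dot z_i=\mu_i\nu_i/h_i$ we obtain $\|\dot z_1-\dot z_2\|\le C|\mu_1-\mu_2|+C\omega\|z_1-z_2\|$. Integration and Gronwall's lemma give $z_1=z_2$. □

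## B Appendix: A yield surface with corners

We show that Theorem 3.6 fails without the smoothness of $\partial K$. Solutions are understood in the sense of [KMS21, Definition 3.6]. Let $n=2$, $T=1$, $z_0=0$ and $\mathcal R(v)=|v_1|+|v_2|$, so that $K=[-1,1]^2$. For $\|z\|\le2$, let

$$\mathcal E(z)=\tfrac12(z_1^2+z_2^2)-2z_1z_2.$$

For $N\in\mathbb N$, repeat the following four phases $N$ times. Each lasts for the time $1/(4N)$, and all motions are affine.

1. The force is $w=(1,1-\frac1N)$, and $z_1$ increases by $\frac1N$.
2. The state rests, and $w$ moves to $(1-\frac1N,1)$.
3. The force is constant, and $z_2$ increases by $\frac1N$.
4. The state rests, and $w$ moves back to $(1,1-\frac1N)$.

The resulting function $z_N$ solves (RIS) for $\ell_N:=w+\nabla\mathcal E(z_N)$. The force never meets a corner, and the hardening modulus equals $1$ on the faces. By Lemma A.1, $z_N$ is the only BV solution for this load. By the vanishing viscosity theorem [KMS21, Theorem 3.5], it is therefore the limit of the viscous solutions for any loads converging to $\ell_N$ in $H^1$.

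The loads $\ell_N$ are uniformly Lipschitz continuous, and

$$\ell_N\rightharpoonup\ell(t)=(1-t)(1,1)\ \text{ in }H^1,\qquad z_N\to z(t)=t(1,1)\ \text{ uniformly.}$$

Given any $\rho_\varepsilon\to0$, let $N_\varepsilon\to\infty$ sufficiently slowly. Then the viscous solutions for $\ell_{N_\varepsilon}+u_\varepsilon$ converge to $z$ for all $\|u_\varepsilon\|_{H^1}\le\rho_\varepsilon$, although $\langle\dot\ell,\dot z\rangle=-2$. At a corner, a softening branch can thus be followed robustly by alternating between two hardening mechanisms.
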